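# A Trace Criterion for Lipschitz Approximation by Local Sums of Two Pseudomonotone Operators in Separable Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** A split variational inequality with pseudomonotone operators $f$ and $g$ leads to the sum $f+A^*gA$. We ask which operators can be approximated by operators that have this form near every point. We prove that a Lipschitz operator on a separable Hilbert space is a pointwise limit of such operators, with a common Lipschitz constant, if and only if the divergences of its finite-dimensional sections have a common lower bound. The best Lipschitz constant is determined up to an absolute factor. Without a Lipschitz bound, every continuous operator can be approximated uniformly on bounded sets. In contrast, a decomposition on the whole unit ball of $\mathbb R^n$ can require $n+1$ summands. We also treat sums of pseudoconvex functions.

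**Keywords:** split problem; variational inequality; pseudomonotone operator; trace class; convex integration

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $F:H\to H$. The variational inequality VI$(C,F)$ asks for $x^*\in C$ with

$$\langle F(x^*),x-x^*\rangle\ge0\quad\text{for all }x\in C.\tag{1}$$

We write $\mathrm{Sol}(C,F)$ for its solution set. Many methods for (1) assume that $F$ is pseudomonotone in the sense of Karamardian [1].

Given a bounded linear operator $A$ into a second Hilbert space and a closed convex set $Q$ in that space, the split problem of Censor, Gibali and Reich [2] is to find

$$x^*\in\mathrm{Sol}(C,f)\quad\text{with}\quad Ax^*\in\mathrm{Sol}(Q,g).\tag{2}$$

Zhu and Liou [3] gave a self-adaptive Tseng-type method for (2) with pseudomonotone $f$ and $g$ and with additional fixed point constraints. In the unconstrained case, one iteration of their method moves $x$, to first order in the step-sizes, by $-\lambda f(x)-\mu A^*g(Ax)$ with $\lambda,\mu>0$. Up to these weights, the method is therefore driven by

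$$G=f+A^*gA,\tag{3}$$

which is a sum of two pseudomonotone operators. Such a sum need not be pseudomonotone. *Which operators can be obtained in this way, exactly or in the limit?*

For one summand there are first-order criteria [4,5]. Debreu and Koopmans [6] studied when a sum of functions of separate variables is quasiconvex, and Crouzeix and Hassouni [7] studied the analogous question for operators. Work that uses sums often assumes that the sums themselves are pseudomonotone, see [8,9]. We know of no description of the operators that unrestricted sums generate.

For a continuous operator, pseudomonotonicity is a local property (Lemma 1). This suggests the following notion. We call $G:H\to H$ **locally $m$-split** if every point is the centre of an open ball on which $G$ is a sum of $m$ pseudomonotone operators. No regularity of the summands is required. For separable $H$ we prove the following.

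- An operator $F$ with least Lipschitz constant $L$ is a pointwise limit of equi-Lipschitz, locally $2$-split operators exactly when a quantity $\nu(F)$ is finite. For $C^1$ operators, $\nu(F)$ is the supremum of the trace of the negative part of the symmetrized derivative. The infimum of the possible Lipschitz constants lies between $\max\{L,\nu(F)/2\}$ and $L+7\nu(F)$. Any fixed larger number of summands gives the same limits (Theorem 1).
- Without a Lipschitz bound, every continuous operator is a limit of smooth locally $2$-split operators, uniformly on bounded sets (Theorem 2).
- On the unit ball of $\mathbb R^n$, $n+1$ summands always suffice, and a smooth locally $2$-split operator may need all of them (Theorem 3).

Our construction uses the corrugations of Nash [10] and Kuiper [11], in the form developed by Lewicka and Pakzad [12] and Lewicka [13] for the system $\operatorname{sym}\nabla w+\frac12\nabla v\otimes\nabla v=B$. The algebra of a single step comes from those works. In finite dimensions, the density statement without a Lipschitz bound can also be derived from [13] and Lemma 2 below. The constants in that approach depend on the dimension. The new ingredient here is a profile that adapts to the corrugations already made. It gives a derivative bound that is independent of both the dimension and the number of steps, which is what Theorem 1 requires.

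## 2. Preliminaries

Throughout, $H\ne\{0\}$ is a separable real Hilbert space, $U(z,r)$ is the open ball with centre $z$ and radius $r$, and derivatives are Fréchet derivatives. An operator $f$ on a convex set $U$ is

- pseudomonotone, if $\langle f(x),y-x\rangle\ge0$ implies $\langle f(y),y-x\rangle\ge0$ for all $x,y\in U$;
- weakly sequentially continuous, if $x^k\rightharpoonup x$ in $U$ implies $f(x^k)\rightharpoonup f(x)$.

Monotone operators are pseudomonotone. So is $x\mapsto a(x)b$, for any fixed vector $b$ and any positive function $a$.

Put $(u\otimes v)h=\langle v,h\rangle u$. The Hilbert–Schmidt norm and inner product are denoted by $\|\cdot\|_2$ and $\langle\cdot,\cdot\rangle_2$. For a bounded linear operator $M$, write $(M+M^*)/2=M^+-M^-$, where $M^\pm\ge0$ are the positive and negative parts.

Let $F:H\to H$ be Lipschitz. For $z\in H$ and a finite-dimensional subspace $V$, define the section

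$$F_{z,V}:V\to V,\qquad F_{z,V}(v)=\mathrm{proj}_V[F(z+v)].$$

By Rademacher's theorem it is differentiable almost everywhere. Let $\nu(F)$ be the least $\nu\in[0,+\infty]$ such that

$$\operatorname{div}F_{z,V}\ge-\nu\quad\text{a.e. on }V,\quad\text{for all }z\text{ and }V.\tag{4}$$

We say that $G$ is **locally of split form** if, on some ball around each point, it has the form (3), where $f$ is Lipschitz and strongly monotone, $A:H\to\mathbb R$ is bounded and linear, and $g$ is affine and positive on the image of the ball. Such an operator is locally $2$-split.

**Lemma 1.** *A continuous locally $1$-split operator $G:H\to H$ is pseudomonotone.*

**Proof.** Put $\varphi(t)=\langle G(x+t(y-x)),y-x\rangle$ and suppose that $\varphi(0)\ge0>\varphi(1)$. Let $t_0<1$ be the largest point of $[0,1]$ with $\varphi(t_0)\ge0$. Pseudomonotonicity near $x+t_0(y-x)$ gives $\varphi(t)\ge0$ for $t$ slightly larger than $t_0$, a contradiction. □

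**Lemma 2.** *Let $G:H\to H$ be $C^1$ and let $\varepsilon>0$. Suppose that for each $z\in H$ there are $b_1,\dots,b_k\in H$ with*

$$\langle G'(z)h,h\rangle\ge\varepsilon\|h\|^2-\sum_{j=1}^k\langle b_j,h\rangle^2\quad\text{for all }h\in H.$$

*Then $G$ is locally $(k+1)$-split. If $k=1$, it is locally of split form.*

**Proof.** Put $f_j(x)=(1-\langle b_j,x-z\rangle)b_j$ and $f=G-\sum_jf_j$. Then $\langle f'(z)h,h\rangle\ge\varepsilon\|h\|^2$. On a small ball around $z$, the operator $f$ is thus Lipschitz and strongly monotone, and the coefficients $1-\langle b_j,x-z\rangle$ are positive. For $k=1$, take $A=\langle b_1,\cdot\rangle$ and $g(t)=1+Az-t$. □

**Lemma 3.** *Let $F:H\to H$ be $L$-Lipschitz.*

(i) *If $F$ is $C^1$, then $\nu(F)=\sup_x\operatorname{tr}F'(x)^-$.*

(ii) *If equi-Lipschitz operators $G_k$ converge pointwise to $F$, then $\nu(F)\le\sup_k\nu(G_k)$.*

(iii) *For every finite-dimensional subspace $V$ and every $\varepsilon>0$, there is a $C^\infty$, $L$-Lipschitz operator $\tilde F:V\to V$ with $\sup_V\|\tilde F-F_{0,V}\|\le\varepsilon$ and $\nu(\tilde F)\le\nu(F)$.*

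(iv) *If $F$ is locally $m$-split, then $\nu(F)\le mL$.*

**Proof.** (i) Let $M=F'(x)$ and let $\{v_j\}$ be an orthonormal basis of $V$. Then

$$-\operatorname{div}F_{x,V}(0)=-\sum_j\langle Mv_j,v_j\rangle\le\sum_j\langle M^-v_j,v_j\rangle\le\operatorname{tr}M^-.$$

The first inequality is an equality when $V$ lies in the closure of the range of $M^-$. The supremum over such $V$ is $\operatorname{tr}M^-$. Since the divergences are continuous, (i) follows.

(ii) For finite $\nu$, inequality (4) is equivalent to

$$\int_V\langle F_{z,V},\nabla\varphi\rangle\le\nu\int_V\varphi\quad\text{for all }0\le\varphi\in C_c^\infty(V).\tag{5}$$

The sequence $G_k$ converges uniformly on compact sets, so (5) passes to the limit.

(iii) Let $\tilde F$ be the convolution of $F_{0,V}$ with a smooth probability density $\rho$ supported in a small ball around $0\in V$. The first two requirements are standard. For $z\in V$ and a subspace $W\subset V$, we have $\tilde F_{z,W}=\int_V\rho(v)F_{z-v,W}\,dv$. Hence (5) is preserved, by Fubini's theorem.

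(iv) Let $F_{z,V}$ be differentiable at $v$, with derivative $M$. Put $x=z+v$ and write $F=f_1+\dots+f_m$ near $x$, with pseudomonotone summands. The subspace

$$W=\{h\in V:\langle f_i(x),h\rangle=0\text{ for all }i\}$$

has codimension at most $m$ in $V$. For $h\in W$ and small $t>0$, pseudomonotonicity gives $\langle f_i(x+th)-f_i(x),h\rangle\ge0$. Summing over $i$, dividing by $t$ and letting $t\downarrow0$, we get $\langle Mh,h\rangle\ge0$. Complete an orthonormal basis of $W$ to one of $V$. Each added vector contributes at least $-L$ to $\operatorname{tr}M$, so $\operatorname{tr}M\ge-mL$. □

Let $\mathcal B$ be the class of $C^\infty$ maps from $H$ or $H\times\mathbb R$ into a finite-dimensional space that are bounded and have a bounded first derivative. A sequence of functions is *locally finite* if every point has a neighbourhood on which all but finitely many of them vanish.

**Lemma 4.** *For any function $r:H\to(0,\infty)$, there are points $z_j$ and a locally finite sequence of nonnegative functions $\psi_j\in\mathcal B$ such that $\sum_j\psi_j^2=1$ and $\psi_j=0$ outside $U(z_j,r(z_j))$.*

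**Proof.** By separability, countably many balls $U_j=U(z_j,r(z_j)/2)$ cover $H$. Let $\beta_j:H\to[0,\pi/2]$ be a smooth function of $\|x-z_j\|^2$ that equals $\pi/2$ on $U_j$ and vanishes outside $U(z_j,r(z_j))$. Put $\psi_j=\sin\beta_j\prod_{l<j}\cos\beta_l$. On $U_J$ we have $\psi_j=0$ for $j>J$, and

$$\sum_{j\le J}\psi_j^2=1-\prod_{l\le J}\cos^2\beta_l=1.\qquad\square$$

## 3. Main Results

We first construct a uniformly small operator whose symmetrized derivative is, up to a small error, a prescribed positive operator minus an operator of rank at most one. The data satisfy the following conditions.

(c1): $\{u_k\}_{k\ge1}$ is a sequence of unit vectors in $H$, not necessarily orthogonal or distinct.

(c2): $\{\chi_k\}_{k\ge1}\subset\mathcal B$ is a locally finite sequence of nonnegative functions on $H$.

Put

$$B_k=\sum_{j\le k}\chi_j^2\,u_j\otimes u_j,\qquad B=\sum_j\chi_j^2\,u_j\otimes u_j,$$

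so that $\operatorname{tr}B=\sum_j\chi_j^2$. Fix $\eta>0$, and set $\eta_k=2^{-k}\eta$ and $\Phi(Z)=(\eta^2+\|Z\|_2^2)^{1/2}$. In the following recursion, $P_k$ and $c_k$ are vector-valued functions of $x\in H$, and $Z_k$ is operator-valued.

---

**Algorithm 1:** Start from $P_0=c_0=0$, $Z_0=0$ and $k=1$.

*Step 1.* Define the functions of $x$

$$a_k=\frac{\langle Z_{k-1},c_{k-1}\otimes u_k\rangle_2}{3\Phi(Z_{k-1})},\qquad r_k=\sqrt{a_k^2+2\chi_k^2+2\eta_k},\qquad\zeta_k=\frac{\chi_k}{\sqrt{\chi_k^2+\eta_k}},\tag{6}$$

and the functions of $(x,\theta)\in H\times\mathbb R$

$$\sigma_k=\zeta_k\left(r_k\operatorname{Re}\frac{r_ke^{\mathrm i\theta}+a_k}{r_k+a_ke^{\mathrm i\theta}}-a_k\right),\tag{7}$$

$$\Theta_k(x,\theta)=\int_0^\theta\Big[\big(\chi_k(x)^2-\sigma_k(x,t)^2\big)u_k-2\sigma_k(x,t)c_{k-1}(x)\Big]dt.\tag{8}$$

*Step 2.* Choose $N_k>0$ so large that

$$\|\Theta_k\|\le\eta_kN_k\quad\text{and}\quad\|\partial_x\Theta_k\|\le\eta_kN_k\quad\text{on }H\times\mathbb R.\tag{9}$$

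*Step 3.* With $s_k(x)=\sigma_k(x,N_k\langle u_k,x\rangle)$, put

$$\begin{cases}P_k(x)=P_{k-1}(x)+N_k^{-1}\Theta_k(x,N_k\langle u_k,x\rangle),\\ c_k=c_{k-1}+s_ku_k,\\ Z_k=Z_{k-1}+2s_k\,c_{k-1}\otimes u_k+s_k^2\,u_k\otimes u_k.\end{cases}\tag{10}$$

Repeat with $k+1$ in place of $k$.

---

**Lemma 5.** *Algorithm 1 is well defined, and $P_k,c_k,Z_k\in\mathcal B$. Moreover,*

$$\sigma_k^2+2a_k\sigma_k\le2(\chi_k^2+\eta_k)\quad\text{on }H\times\mathbb R.\tag{11}$$

**Proof.** Assume that $P_{k-1},c_{k-1},Z_{k-1}\in\mathcal B$. Then $a_k,r_k,\zeta_k\in\mathcal B$. Since $a_k$ is bounded and $\eta_k>0$, the function $\alpha=a_k/r_k$ satisfies $\sup|\alpha|<1$. Hence $\sigma_k\in\mathcal B$.

Fix $x$, and let $\mathbb E$ denote the average over $\theta\in[0,2\pi]$. The function $w=(e^{\mathrm i\theta}+\alpha)/(1+\alpha e^{\mathrm i\theta})$ has modulus one. The mean value property of holomorphic functions gives $\mathbb Ew=\alpha$ and $\mathbb Ew^2=\alpha^2$. Thus $\mathbb E(\operatorname{Re}w)^2=(1+\alpha^2)/2$, and

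$$\mathbb E\sigma_k=0,\qquad\mathbb E\sigma_k^2=\tfrac12\zeta_k^2(r_k^2-a_k^2)=\chi_k^2.$$

The integrand in (8) therefore has mean zero, so $\Theta_k$ is $2\pi$-periodic in $\theta$. It follows that $\Theta_k\in\mathcal B$. Hence (9) can be met, and the functions in (10) belong to $\mathcal B$.

Finally, $0\le\zeta_k\le1$ gives

$$a_k+\sigma_k=(1-\zeta_k)a_k+\zeta_kr_k\operatorname{Re}w\in[-r_k,r_k].$$

Squaring yields (11). □

**Proposition 1.** *Assume (c1) and (c2), and let $\varepsilon>0$. There are $C^\infty$ maps $P,c:H\to H$ such that, for all $x,h\in H$,*

$$\|P(x)\|\le\varepsilon,\qquad\|P'(x)\|\le7\operatorname{tr}B(x)+\varepsilon,\tag{12}$$

$$\langle P'(x)h,h\rangle\ge\langle B(x)h,h\rangle-\langle c(x),h\rangle^2-\varepsilon\|h\|^2.\tag{13}$$

**Proof.** Run Algorithm 1 with $\eta=\varepsilon/8$. Differentiating (10) and using (8), we obtain

$$P_k'-P_{k-1}'=\chi_k^2\,u_k\otimes u_k-(Z_k-Z_{k-1})+N_k^{-1}\partial_x\Theta_k,$$

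where $\partial_x\Theta_k$ is evaluated at $(x,N_k\langle u_k,x\rangle)$. By (9),

$$\|P_k\|\le\eta,\qquad\|P_k'-B_k+Z_k\|\le\eta.\tag{14}$$

Induction in (10) also gives

$$\langle Z_kh,h\rangle=\langle c_k,h\rangle^2\quad\text{for all }h\in H.\tag{15}$$

Taking $h=c_k$, we deduce

$$\|c_k\|^2\le\|Z_k\|\le\Phi(Z_k).\tag{16}$$

Next, we bound $\Phi(Z_k)$. By concavity of the square root,

$$\Phi(Z+Y)\le\Phi(Z)+\frac{\langle Z,Y\rangle_2}{\Phi(Z)}+\frac{\|Y\|_2^2}{2\Phi(Z)}.$$

Take $Z=Z_{k-1}$ and $Y=2s_kc_{k-1}\otimes u_k$. The second term on the right equals $6a_ks_k$ by (6), and the third is at most $2s_k^2$ by (16). Since $\Phi$ is $1$-Lipschitz for $\|\cdot\|_2$, adding $s_k^2u_k\otimes u_k$ increases it by at most $s_k^2$. With (11), this gives

$$\Phi(Z_k)\le\Phi(Z_{k-1})+3(s_k^2+2a_ks_k)\le\Phi(Z_{k-1})+6(\chi_k^2+\eta_k).$$

As $\Phi(Z_0)=\eta$, summation yields

$$\|Z_k\|\le6\operatorname{tr}B+7\eta.\tag{17}$$

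Where $\chi_k$ vanishes, so do $\sigma_k$ and $\Theta_k$. By (c2), the sequences $P_k,c_k,Z_k$ are therefore eventually constant near each point. Their limits $P,c,Z$ are $C^\infty$ and satisfy (14), (15) and (17), with $B$ in place of $B_k$. Now (13) follows from (14) and (15). Moreover,

$$\|P'\|\le\|B\|+\|Z\|+\eta\le7\operatorname{tr}B+8\eta,$$

which proves (12). □

**Remark 1.** The feedback through $a_k$ is what makes (17) hold. Suppose that we used the sinusoidal profile $\sqrt2\chi_k\cos\theta$, which has the same mean and variance as (7). After $q$ steps in one direction with $\chi_k^2=1/q$, we would have $\operatorname{tr}B_q=1$ but $\|Z_q(0)\|\ge\|c_q(0)\|^2=2q$.

**Proposition 2.** *Let $F:H\to H$ be $C^1$, with $F'(x)^-$ compact for every $x$. Put $\nu=\sup_x\operatorname{tr}F'(x)^-\in[0,+\infty]$. For each $\varepsilon>0$, there are $C^\infty$ maps $P,c:H\to H$ with $\|P\|\le\varepsilon$, $\|P'\|\le7\nu+\varepsilon$ and*

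$$\langle(F+P)'(x)h,h\rangle\ge-\langle c(x),h\rangle^2-\varepsilon\|h\|^2\quad\text{for all }x,h\in H.\tag{18}$$

**Proof.** For each $z$, the spectral theorem provides a finite-rank operator $T_z$ with $0\le T_z\le F'(z)^-$ and $\|F'(z)^--T_z\|\le\varepsilon/3$. Choose $r(z)>0$ such that $\|F'(x)-F'(z)\|\le\varepsilon/3$ on $U(z,r(z))$. On that ball,

$$\langle F'(x)h,h\rangle\ge-\langle T_zh,h\rangle-\tfrac{2\varepsilon}3\|h\|^2.$$

Take $z_j,\psi_j$ from Lemma 4 and put $B(x)=\sum_j\psi_j(x)^2T_{z_j}$. Averaging the last inequality with the weights $\psi_j(x)^2$, we get

$$\langle F'(x)h,h\rangle\ge-\langle B(x)h,h\rangle-\tfrac{2\varepsilon}3\|h\|^2,\qquad\operatorname{tr}B(x)\le\nu.\tag{19}$$

Write each $T_{z_j}$ as a finite sum $\sum_l\lambda_{jl}\,u_{jl}\otimes u_{jl}$ with $\lambda_{jl}\ge0$ and $\|u_{jl}\|=1$. List the pairs $(u_{jl},\sqrt{\lambda_{jl}}\psi_j)$ in one sequence, adding zero functions if necessary. This represents $B$ by data satisfying (c1) and (c2). Apply Proposition 1 with $\varepsilon/3$, and add (13) to (19). □

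We can now characterize the equi-Lipschitz limits.

**Theorem 1.** *Let $F:H\to H$ be Lipschitz, with least Lipschitz constant $L$. The following are equivalent.*

(i) *For some $m\ge1$ and $K<\infty$, $F$ is the pointwise limit of a sequence of $K$-Lipschitz, locally $m$-split operators.*

(ii) *For some $K<\infty$, $F$ is the limit, uniformly on compact sets, of a sequence of $K$-Lipschitz, weakly sequentially continuous $C^\infty$ operators that are locally of split form.*

(iii) *$\nu(F)<\infty$.*

*In (i), necessarily $K\ge\max\{L,\nu(F)/m\}$. In (ii), every $K>L+7\nu(F)$ is possible.*

**Proof.** Statement (ii) implies (i) with $m=2$. If (i) holds, then $L\le K$, and Lemma 3(iv) and (ii) give $\nu(F)\le mK$. This proves (iii) and the lower bound.

Assume (iii), and fix $K>L+7\nu(F)$. Choose $\varepsilon_k\downarrow0$ with $L+7\nu(F)+3\varepsilon_k\le K$. Let $V_1\subset V_2\subset\cdots$ be nonzero finite-dimensional subspaces with dense union, and write $\pi_k=\mathrm{proj}_{V_k}$.

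Lemma 3(iii) gives a smooth $L$-Lipschitz operator $F_k:V_k\to V_k$ within $\varepsilon_k$ of $F_{0,V_k}$. By Lemma 3(i), $\operatorname{tr}F_k'(v)^-\le\nu(F)$ for all $v\in V_k$. Apply Proposition 2 in $V_k$ to $F_k$ and $\varepsilon_k$, and call the resulting maps $P^{(k)}$ and $c^{(k)}$. Define

$$G_k(x)=(F_k+P^{(k)})(\pi_kx)+2\varepsilon_kx,\qquad x\in H.$$

This operator is $C^\infty$ and $K$-Lipschitz. It is weakly sequentially continuous because $\pi_k$ has finite rank. From (18),

$$\langle G_k'(x)h,h\rangle\ge\varepsilon_k\|h\|^2-\langle c^{(k)}(\pi_kx),h\rangle^2,$$

so $G_k$ is locally of split form by Lemma 2. Finally,

$$\|G_k(x)-F(x)\|\le2\varepsilon_k(1+\|x\|)+L\|\pi_kx-x\|+\|\pi_kF(x)-F(x)\|\to0.$$

The common Lipschitz bound makes the convergence uniform on compact sets. □

For $m=2$, the two bounds on $K$ differ by a factor of at most $15$, whatever the dimension. We next consider convergence on bounded sets.

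**Theorem 2.**

(i) *Every continuous $F:H\to H$ is a limit, uniformly on bounded sets, of $C^\infty$ operators that are locally of split form.*

(ii) *If $F$ is $C^1$ and $L$-Lipschitz, and $L+7\nu(F)<K<\infty$, then $F$ is a limit, uniformly on bounded sets, of $K$-Lipschitz $C^1$ operators that are locally of split form.*

(iii) *Let $G$ be $K$-Lipschitz and locally $m$-split, with $\|G(x)+x\|\le\rho<1$ for all unit vectors $x$. Then $(1-\rho)\dim H\le mK$. Hence, in infinite dimensions, the operators in (i) cannot in general be Lipschitz on $H$.*

**Proof.** (ii) By Lemma 3(i), each $F'(x)^-$ has finite trace and is therefore compact. Take $P$ from Proposition 2 and put $G=F+P+2\varepsilon I$. By (18) and Lemma 2, $G$ is locally of split form. It is $(L+7\nu(F)+3\varepsilon)$-Lipschitz, and $\|G(x)-F(x)\|\le\varepsilon(1+2\|x\|)$. Let $\varepsilon\downarrow0$.

(i) Choose $r(z)>0$ such that $\|F(x)-F(z)\|\le\varepsilon$ on $U(z,r(z))$. With Lemma 4, put $F_0=\sum_j\psi_j^2F(z_j)$. Then $F_0$ is $C^\infty$ and $\|F_0-F\|\le\varepsilon$. Each $F_0'(x)$ has finite rank, hence so does $F_0'(x)^-$. Apply Proposition 2 to $F_0$. As before, $G=F_0+P+2\varepsilon I$ is locally of split form, and $\|G(x)-F(x)\|\le2\varepsilon(1+\|x\|)$.

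(iii) Let $V$ be a subspace of finite dimension $d\ge1$. On its unit sphere, $\langle G(v),v\rangle\le-(1-\rho)$. By the divergence theorem, the average of $\operatorname{div}G_{0,V}$ over the unit ball of $V$ is at most $-d(1-\rho)$. By Lemma 3(iv), it is at least $-mK$. □

In $\mathbb R^n$, the worst loss in the Lipschitz constant has exact order $n/m$.

**Corollary 1.** *Let $2\le m\le n+1$ and $d=\lceil n/(m-1)\rceil$. For every $K>(1+7d)L$, each $L$-Lipschitz $F:\mathbb R^n\to\mathbb R^n$ is a locally uniform limit of smooth, $K$-Lipschitz, locally $m$-split operators. For $F=-LI$, no $K<Ln/m$ is possible.*

**Proof.** After mollification, we may assume that $F$ is smooth. Split $\mathbb R^n$ into $m-1$ nonzero orthogonal subspaces of dimension at most $d$. In each of them, apply Proposition 1 with $B=LI$. Let $P$ be the direct sum of the resulting maps. Then $\|P\|\le m\varepsilon$ and $\|P'\|\le7dL+\varepsilon$. By (13), the operator $F+P+2\varepsilon I$ satisfies the hypothesis of Lemma 2 with $k=m-1$. Let $\varepsilon\downarrow0$. The last assertion follows from Theorem 1, since $\nu(-LI)=Ln$. □

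Decompositions on a whole ball behave differently. Let $\ell(F)\in\{1,2,\dots,\infty\}$ be the least number of pseudomonotone operators on the closed unit ball whose sum is $F$ there.

**Theorem 3.**

(i) *If $\langle F(y),y\rangle<0$ for all unit vectors $y$ of a $k$-dimensional subspace, then $\ell(F)\ge k+1$.*

(ii) *If $\dim H=n$, then $\ell(F)\le n+1$ for every $F$.*

(iii) *A bounded linear operator $M$ has $\ell(M)=1+\operatorname{rank}M^-$.*

(iv) *There is a $C^\infty$ operator $G$, locally of split form, with $\ell(G)=1+\dim H$.*

**Proof.** (i) Suppose that $F=f_1+\dots+f_m$ with pseudomonotone summands and $m\le k$. The subspace contains a unit vector $y$ orthogonal to $f_1(0),\dots,f_{m-1}(0)$. Changing its sign if necessary, we have $\langle f_m(0),y\rangle\ge0$. Pseudomonotonicity gives $\langle f_i(y),y\rangle\ge0$ for every $i$, a contradiction.

(ii) Take an orthonormal basis $v_1,\dots,v_n$, and put $v_0=-\sum_{j=1}^nv_j$ and $a(x)=1+\|F(x)\|$. Then

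$$F(x)=a(x)v_0+\sum_{j=1}^n\big(a(x)+\langle F(x),v_j\rangle\big)v_j,$$

and all the coefficients are positive.

(iii) For nonzero $y$ in the range of $M^-$, we have $\langle My,y\rangle=-\langle M^-y,y\rangle<0$. So (i) gives the lower bound, also when the rank is infinite. If the rank is $k<\infty$, write $M^-=\sum_{j=1}^kb_j\otimes b_j$ and choose $R$ larger than every $\|b_j\|$. Then

$$Mx=\Big[(M+M^-)x-R\sum_jb_j\Big]+\sum_j(R-\langle b_j,x\rangle)b_j.$$

The bracket is monotone, and the other $k$ terms are pseudomonotone on the ball.

(iv) By Theorem 2(i), choose $G$ within $1/2$ of $-I$ on the closed unit ball. Apply (i) and (ii). □

**Corollary 2.** *A bounded linear operator $M$ is a pointwise limit of equi-Lipschitz, locally $2$-split operators if and only if $M^-$ has finite trace. It is a pointwise limit of equi-Lipschitz operators $G_k$ with $\ell(G_k)\le2$ if and only if $M^-$ has rank at most one.*

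**Proof.** The first statement follows from Theorem 1 and Lemma 3(i). If $\operatorname{rank}M^-\le1$, then $\ell(M)\le2$. Otherwise, $\langle My,y\rangle<0$ on the unit circle of some plane. Equi-Lipschitz pointwise convergence is uniform on this circle, so Theorem 3(i) gives $\ell(G_k)\ge3$ for large $k$. □

## 4. Application to Sums of Pseudoconvex Functions

The method of [3] is applied there to split pseudoconvex optimization, where the summands in (3) are gradients. A differentiable function $\phi$ is pseudoconvex on a convex set if, for $x,y$ in that set,

$$\langle\nabla\phi(x),y-x\rangle\ge0\quad\text{implies}\quad\phi(y)\ge\phi(x).$$

**Lemma 6** ([1])**.** *A differentiable function on an open convex subset of $\mathbb R^n$ is pseudoconvex if and only if its gradient is pseudomonotone.*

For functions, the count $n+1$ remains valid, but the approximation theorems fail.

**Theorem 4.** *Let $\phi:\mathbb R^n\to\mathbb R$ be $C^2$.*

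(i) *On any compact convex set $C$, $\phi$ is a sum of $n+1$ pseudoconvex $C^2$ functions. If $\phi$ has a critical point with negative definite Hessian in the interior of $C$, then $n$ differentiable pseudoconvex functions do not suffice.*

(ii) *Suppose that $\phi_k\to\phi$ locally uniformly, and that each $\phi_k$ is a sum of $m$ differentiable pseudoconvex functions on some ball around each point. Then the Hessian of $\phi$ has at most $m$ negative eigenvalues at every point.*

**Proof.** (i) Choose $p\in\mathbb R^n$ with $p_j>x_j$ for all $x\in C$ and all $j$. For large $R$, the bracket in

$$\phi(x)=\big[\phi(x)+R\|x-p\|^2\big]+\sum_{j=1}^n\big(-R(x_j-p_j)^2\big)$$

is convex on $C$. Each remaining term is a function of one coordinate with positive derivative on $C$, and is therefore pseudoconvex.

At a critical point $z$ with negative definite Hessian, $\langle\nabla\phi(y),y-z\rangle<0$ on a small sphere around $z$. Lemma 6 and Theorem 3(i), after translation and scaling, give the lower bound.

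(ii) Suppose that the Hessian at $z$ is negative definite on a subspace $V$ of dimension $m+1$. For small $\delta>0$, the function

$$q(v)=\phi(z+v)-\langle\nabla\phi(z),v\rangle+\delta\|v\|^2,\qquad v\in V,$$

has a strict local maximum at $0$. Define $q_k$ by replacing $\phi(z+v)$ with $\phi_k(z+v)$. By locally uniform convergence, $q_k$ has a local maximum at some $v_k\in V$ when $k$ is large.

Put $x=z+v_k$. Choose a unit vector $h\in V$ orthogonal to the gradients at $x$ of the $m$ local summands of $\phi_k$. Pseudoconvexity gives $\phi_k(x\pm th)\ge\phi_k(x)$ for small $t>0$. Hence

$$q_k(v_k+th)+q_k(v_k-th)\ge2q_k(v_k)+2\delta t^2,$$

which contradicts local maximality. □

For $n\ge3$, the gradient $-I$ of $-\|x\|^2/2$ is thus a locally uniform limit of equi-Lipschitz, locally $2$-split operators. It is not such a limit of gradients of local sums of two pseudoconvex functions.

## 5. Concluding Remarks

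We have determined which Lipschitz operators on a separable Hilbert space are pointwise limits of equi-Lipschitz local sums of two pseudomonotone operators. The only obstruction is the trace condition $\nu(F)<\infty$, and it disappears when the Lipschitz bound is dropped. Since $\mathrm{proj}_C$ is nonexpansive, Theorem 2(i) has a consequence for (1) with bounded $C$ and continuous $F$: the residual $\|x-\mathrm{proj}_C[x-F(x)]\|$ is uniformly close on $C$ to that of a problem whose operator is locally of the form (3). This does not affect the convergence theorem of [3], which assumes global pseudomonotonicity and a common solution.

Three questions remain open here. We do not know the best constant in place of $7$. We do not know whether the best Lipschitz constant for $m\ge2$ summands is comparable to $L+\nu(F)/m$ for every $F$, uniformly in $m$. Nor have we characterized the nonlinear operators with $\ell(F)\le2$.
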